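\documentclass[a4paper]{lipics-v2021}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\hideLIPIcs
\nolinenumbers

\title{Bounds on BDD-Based Bucket Elimination for the Pigeonhole Principle by Symmetry}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Bucket Elimination for the Pigeonhole Principle by Symmetry}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Proof complexity}
\keywords{Bucket Elimination, Binary Decision Diagrams, Pigeonhole Principle, Symmetry}
\category{Short Paper}

\newcommand{\PHP}{\text{PHP}}
\newcommand{\ALO}{\text{ALO}}

\begin{document}

\maketitle

\begin{abstract}
Mengel proved that BDD-based bucket elimination refutes the standard pigeonhole formulas in polynomial time if the variables are eliminated pigeon by pigeon and the BDDs are ordered hole by hole. His proof works out which assignments satisfy the intermediate BDDs. We give a shorter proof that does without this information: the intermediate functions are symmetric within two groups of holes, so whatever they are, a BDD can evaluate them by counting. A few more lines recover Mengel's cubic bound on the size of the BDDs. The symmetry argument also shows that the runtime stays polynomial when the two orders are exchanged, as experiments of Bryant had suggested.
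\end{abstract}

\section{Introduction}

\emph{Bucket elimination} with binary decision diagrams (BDDs)~\cite{Bryant86} is a satisfiability algorithm due to Pan and Vardi~\cite{PanV05}. It keeps a collection of BDDs, at first one per clause, and removes the variables one after the other. To remove $x$, it replaces the BDDs that mention $x$ by their conjunction with $x$ existentially quantified, see Algorithm~\ref{alg}. This preserves satisfiability and unsatisfiability of the collection, so the algorithm meets the constant $0$ exactly when its input is unsatisfiable. Two variable orders have to be chosen, one for the elimination and one for the BDDs. The solvers of~\cite{PanV05,JussilaSB06} take them to be equal, while that of Bryant and Heule~\cite{BryantH21} lets them differ.

The pigeonhole formulas $\PHP_n$, which are exponentially hard for resolution~\cite{Haken85}, show how much this choice matters. Their variables form a matrix with a row for each hole and a column for each pigeon. The main theorem of Mengel~\cite{Mengel23} says that the algorithm refutes $\PHP_n$ in polynomial time if it eliminates column by column and orders the BDDs row by row. He also shows that using either of these orders for both purposes takes exponential time. Most of the proof of the upper bound goes into describing the models of every quantification result. This is done separately for the first and for the later columns, by case distinctions in which injections from pigeons to holes are built from assignments and vice versa.

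In this paper, we prove Mengel's theorem without describing these models. At any point of the run, there are only two kinds of rows: those whose variable in the current column has been eliminated, and the others. Rows of the same kind are interchangeable, and each row contributes only two bits of information. So a BDD that reads the rows in turn needs only a constant number of counters. When the column is finished, all rows are of the same kind again, and the argument repeats. No assignment of pigeons to holes is ever considered. The proof is in Section~\ref{sct:upper}. Beyond the basic properties of BDDs, it uses only a form of the pure literal rule, which we prove in Section~\ref{sct:prelim}.

The two sections after that are supplements on which the proof does not depend. Symmetry alone bounds the size of the BDDs by $O(n^6)$, and in Section~\ref{sct:cubic} a short calculation lowers this to the $O(n^3)$ obtained in~\cite{Mengel23}. In Section~\ref{sct:exchanged}, we show that the runtime is also polynomial if we eliminate row by row and order the BDDs column by column. Bryant~\cite{Bryant23} observed experimentally that both combinations yield proofs whose size scales like $n^5$. For the second one, we are not aware of an earlier proof of a polynomial bound.

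Several ingredients of our argument are known. That counting gives small BDDs for symmetric functions is classical, see~\cite{Bryant86}. From~\cite{Mengel23} we keep the plan of bounding the width of all BDDs with counters that run along the rows, as well as the observation that the clauses of a bucket cost only a constant factor in width. Sweeping over the columns with BDDs ordered by rows goes back to the column scanning of~\cite{BryantH21}, which was applied to a different encoding of the pigeonhole principle. Earlier, Chen and Zhang~\cite{ChenZ09} gave polynomial size refutations of $\PHP_n$ in the proof system $\text{OBDD}(\land,\exists)$ of~\cite{AtseriasKV04}, in which the operations need not follow the schedule of Algorithm~\ref{alg}.

\begin{algorithm}[t]
  \LinesNumbered
  \DontPrintSemicolon
  \KwIn{a CNF-formula without empty clauses, an elimination order $\pi$, a BDD order}
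  place the BDD of each clause in the bucket $B_y$ of its $\pi$-first variable $y$\;
  \ForEach{variable $x$, following $\pi$}{
    $D\gets$ conjunction of the BDDs in $B_x$, formed two at a time ($1$ if $B_x$ is empty)\;
    \lIf{$D=0$}{\Return unsatisfiable}
    $D'\gets \exists x\, D$\;
    \lIf{$D'\ne 1$}{place $D'$ in the bucket $B_y$ of its $\pi$-first variable $y$}
  }
  \Return satisfiable\;
  \caption{Bucket elimination with two variable orders}
  \label{alg}
\end{algorithm}

\section{Preliminaries}\label{sct:prelim}

We write $[n]$ for $\{1,\ldots,n\}$. A function is \emph{symmetric} in some of its arguments if permuting them never changes its value, and simply \emph{symmetric} if it is so in all its arguments. A symmetric function is either constant or depends on each of its arguments.

The BDDs in Algorithm~\ref{alg} are ordered and reduced. We use the following facts from~\cite{Bryant86}. The reduced BDD of a function is its smallest BDD for the given order, and it mentions exactly the variables on which the function depends. Conjoining two BDDs with the same order and quantifying one variable in a BDD both take polynomial time. We make no assumption on the order in which the BDDs of a bucket are conjoined.

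A function has \emph{width} at most $w$ for a variable order if it can be evaluated by reading the variables once, in that order, with a memory of $w$ states whose updates may depend on the position. Taking one node for each position and state, we see that such a function of $N$ variables has a BDD of size $O(Nw)$. Running two evaluations side by side shows that the width of a conjunction is at most the product of the widths.

We say that Algorithm~\ref{alg} \emph{carries} $f$ if the buckets not yet processed contain, besides input clauses, exactly one BDD, and this BDD computes $f$. If they contain only input clauses, it carries the constant $1$. The following is a form of the pure literal rule of~\cite{DavisP60}.

\begin{lemma}\label{lem:carry}
  Suppose that the algorithm carries $f$ when it reaches $B_x$, and let $C$ be the conjunction of the input clauses in $B_x$. If $f$ is constant, or $f$ depends on $x$, or none of these clauses contains $x$ positively, then after processing $B_x$ the algorithm has stopped or carries $\exists x\,(f\land C)$.
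\end{lemma}
\begin{proof}
  If $f$ is constant or depends on $x$, then the conjunction of $B_x$ is $f\land C$. Otherwise, $f$ waits in a later bucket, and $B_x$ yields $\exists x\, C=1$ because all its clauses contain $\bar x$. So the algorithm still carries $f$, which equals $\exists x\,(f\land C)$.
\end{proof}

\section{A Polynomial Upper Bound by Symmetry}\label{sct:upper}

The formula $\PHP_n$ has a variable $p_{k,j}$ for each row (hole) $k\in[n]$ and each column (pigeon) $j\in[n+1]$. Its clauses are
\begin{align*}
  \ALO_j:=\bigvee_{k\in[n]}p_{k,j}\quad (j\in[n+1])
  \qquad\text{and}\qquad
  \bar p_{k,j}\lor\bar p_{k,\ell}\quad (k\in[n],\ 1\le j<\ell\le n+1).
\end{align*}
The \emph{row-wise order} $\pi_r$ sorts the variables $p_{k,j}$ lexicographically by $(k,j)$, and the \emph{column-wise order} $\pi_c$ sorts them by $(j,k)$.

\begin{theorem}[Mengel~\cite{Mengel23}]\label{thm:main}
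  With elimination order $\pi_c$ and BDD order $\pi_r$, Algorithm~\ref{alg} refutes $\PHP_n$ in time polynomial in $n$.
\end{theorem}
\begin{proof}
  When looking at column $j$, we write
  \begin{align*}
    x_k:=p_{k,j}\qquad\text{and}\qquad y_k:=\bigvee_{\ell>j}p_{k,\ell},
  \end{align*}
  where the empty disjunction is $0$. The input clauses in $B_{x_k}$ are the clauses $\bar x_k\lor\bar p_{k,\ell}$ for $\ell>j$, whose conjunction is $\bar x_k\lor\bar y_k$, and for $k=1$ also $\ALO_j=x_1\lor\dots\lor x_n$.

  Given a symmetric Boolean function $g$, let $f_0:=g(x_1\lor y_1,\ldots,x_n\lor y_n)$ and, for $i\in[n]$,
  \begin{align}\label{eq:fi}
    f_i:=\exists x_1\ldots\exists x_i\,\Big(f_0\land(x_1\lor\dots\lor x_n)\land\bigwedge_{k\le i}(\bar x_k\lor\bar y_k)\Big).
  \end{align}
  Regard the $y_k$ as variables for a moment. The function under the quantifiers does not change if we permute the pairs $(x_k,y_k)$ with $k\le i$, or those with $k>i$. Hence
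  \begin{align}\label{eq:sym}
    f_i\text{ is symmetric in }y_1,\ldots,y_i\text{ and in the pairs }(x_{i+1},y_{i+1}),\ldots,(x_n,y_n).
  \end{align}

  \begin{claim}\label{clm:run}
    For each column there is a symmetric $g$ such that, as long as it has not stopped, the algorithm carries $f_0$ on entering the column and $f_i$ after processing $B_{x_i}$.
  \end{claim}
  \begin{claimproof}
    The algorithm enters the first column carrying $1$, so there we take $g=1$. By induction, it enters column $j>1$ carrying the function $f_n$ of column $j-1$. By~\eqref{eq:sym}, this is a symmetric function of the disjunctions $\bigvee_{\ell>j-1}p_{k,\ell}=x_k\lor y_k$, and we take that function as $g$.

    Since $g$ is symmetric, $f_0$ is constant or depends on $x_1$, as we see by setting all $y_k$ to $0$. For $i>1$, no input clause in $B_{x_i}$ contains $x_i$ positively. So Lemma~\ref{lem:carry} applies to $x_1,\ldots,x_n$ in turn. The input clauses of a bucket contain no earlier variable, so we can move all quantifiers to the front, which gives~\eqref{eq:fi}.
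  \end{claimproof}

  By~\eqref{eq:sym}, the value of $f_i$ is determined by four numbers: how many $k\le i$ have $y_k=1$, and how many $k>i$ have $(x_k,y_k)$ equal to $(0,1)$, to $(1,0)$ and to $(1,1)$. The order $\pi_r$ reads one row after the other, so we can evaluate $f_i$ with four counters and two bits for the pair $(x_k,y_k)$ of the current row. Thus every carried function has width $O(n^4)$.

  Each BDD that occurs while conjoining $B_{x_i}$ is a conjunction of some of the following three functions: the carried function, $\ALO_j$, and $\bar x_i\lor\bigwedge_{\ell\in L}\bar p_{i,\ell}$ for a set $L$ of columns. The last two have constant width, so the conjunction has width $O(n^4)$. The result of a quantification is $1$ or the next carried function. Hence all BDDs of the run have size $O(n^6)$. As there are $O(n^3)$ clauses and $O(n^2)$ variables, the algorithm performs $O(n^3)$ operations, each in polynomial time. It answers correctly, so it refutes $\PHP_n$.
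\end{proof}

\section{A Cubic Bound on the BDD Size}\label{sct:cubic}

We did not need to know $g$ in the proof above. Computing it gives back the description of the $f_i$ and the size bound found in~\cite{Mengel23}.

\begin{proposition}
  With elimination order $\pi_c$ and BDD order $\pi_r$, every conjunction and quantification that Algorithm~\ref{alg} performs on $\PHP_n$ results in a BDD of size $O(n^3)$.
\end{proposition}
\begin{proof}
  We show by induction that, in column $j$, the function $g$ says that at least $j-1$ of its arguments are $0$. This holds for $j=1$. For $i\in[n]$, let
  \begin{align*}
    a:=|\{k\le i: y_k=0\}|,\qquad b:=|\{k>i: x_k=y_k=0\}|,\qquad c:=\bigvee_{k>i}x_k .
  \end{align*}
  The last conjunct in~\eqref{eq:fi} lets $s:=x_1+\dots+x_i$ take exactly the values $0,\ldots,a$. The other two then say $a+b-s\ge j-1$ and $s\ge 1-c$. The best choice is $s=1-c$, so
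  \begin{align*}
    f_i=1\quad\Longleftrightarrow\quad a+c\ge 1\ \text{ and }\ a+b+c\ge j.
  \end{align*}
  For $i=n$ this reads $a\ge j$, which completes the induction. To evaluate $f_i$, we now need only one counter for $a+b$, one bit for $c$, one bit for whether $a\ge1$, and the two bits for the current row. So the width $O(n^4)$ in the proof of Theorem~\ref{thm:main} becomes $O(n)$.
\end{proof}

\section{An Upper Bound for the Exchanged Orders}\label{sct:exchanged}

If we eliminate by rows, the symmetry of the pigeons takes the place of that of the holes.

\begin{theorem}\label{thm:exchanged}
  With elimination order $\pi_r$ and BDD order $\pi_c$, Algorithm~\ref{alg} refutes $\PHP_n$ in time polynomial in $n$.
\end{theorem}
\begin{proof}
  We may assume $n\ge2$. When looking at row $r$, we write $x_k:=p_{r,k}$ and $y_k:=\bigvee_{\ell>r}p_{\ell,k}$ for $k\in[n+1]$. The input clauses in $B_{x_k}$ are the clauses $\bar x_k\lor\bar x_\ell$ for $\ell>k$, and for $r=1$ also $\ALO_k=x_k\lor y_k$. For $0\le i\le n+1$, let $A_i$ be the conjunction of all $\bar x_k\lor\bar x_\ell$ such that $k\ne\ell$ and $\{k,\ell\}$ meets $[i]$. Given a symmetric $g$, let
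  \begin{align*}
    f_i:=\begin{cases}
      \exists x_1\ldots\exists x_i\,\big(A_i\land\bigwedge_{k\le i}(x_k\lor y_k)\big)&\text{if }r=1,\\[2pt]
      \exists x_1\ldots\exists x_i\,\big(A_i\land g(x_1\lor y_1,\ldots,x_{n+1}\lor y_{n+1})\big)&\text{if }r>1.
    \end{cases}
  \end{align*}
  Again, the function under the quantifiers does not change if we permute the pairs $(x_k,y_k)$ with $k\le i$, or those with $k>i$. So~\eqref{eq:sym} holds with $n+1$ in place of $n$.

  We check that, for a suitable $g$ and until it stops, the algorithm carries $f_0,\ldots,f_{n+1}$ as it passes through row $r$. In the first row, $f_0=1$. Moreover, $f_i$ depends on $x_{i+1}$ for $i\in[n]$: setting $y_1=0$, all other $y_k$ to $1$, and $x_k=0$ for $k>i+1$ forces $x_1=1$ and turns $f_i$ into $\bar x_{i+1}$. So Lemma~\ref{lem:carry} applies throughout the first row. The algorithm enters a later row carrying the function $f_{n+1}$ of the row before, which by~\eqref{eq:sym} has the form $f_0$ for a symmetric $g$. The input clauses in the buckets of this row have no positive literals, so Lemma~\ref{lem:carry} applies here too.

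  The pair $(x_k,y_k)$ is determined by column $k$, and $\pi_c$ reads one column after the other. So the same four counters show that every carried function has width $O(n^4)$. Each BDD that occurs while conjoining $B_{x_i}$ is a conjunction of some of the following: the carried function, $\ALO_i$, and $\bar x_i\lor\bigwedge_{\ell\in L}\bar x_\ell$ for a set $L$. The last two have constant width, and we conclude as for Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We have seen that symmetry is enough to explain why bucket elimination is fast on $\PHP_n$ when one of its orders is row-wise and the other is column-wise. The two orders play separate roles. The elimination order keeps the holes, or the pigeons, interchangeable within two groups. The BDD order presents them one at a time, so that they can be counted. This fits the lower bounds of~\cite{Mengel23}: fixing variables can destroy the first property, and using one of the two orders for both purposes destroys the second.

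Two questions suggest themselves. First, how much symmetry is needed? One could try to extend the argument to pigeonhole formulas on bipartite graphs in which the holes have only a bounded number of different neighborhoods. Second, Mengel asks whether some single order, used both for the elimination and for the BDDs, solves $\PHP_n$ in polynomial time. Our argument relies on the two orders being different and does not decide this.

\end{document}
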